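\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Designing Valid Control Barrier Functions Using Numerical Predictions of a Dynamic Backup Policy}
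\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs continuously differentiable control barrier functions from numerical predictions of a backup policy. The setting is that of Freire and Nicotra: a $C^1$ control affine system, prestabilized around a manifold of equilibria, whose constraint set is compact and lies in the region of attraction. Their theorem requires the worst future constraint value $\Delta$ to be differentiable, which fails for every affine constraint that depends on the state. Without this hypothesis, and without a terminal set, we show that finitely many integration steps yield a function that is within $\eps$ of $\Delta$ and is a barrier function of the true state-reference system for every class $\cK$ function. If the linearizations at the admissible equilibria are Hurwitz and the data are $C^r$ with $r\ge2$, then $O(\eps^{-1/r})$ model evaluations suffice, and no deterministic method has a better worst-case order. An infinite series of these functions recovers the safe set $\{\Delta\ge0\}$ exactly.
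\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) reduce constraint enforcement to an inequality on the current input \cite{ames}. When inputs are bounded, a common way to obtain one is to predict the trajectory of a backup policy and record its smallest constraint value. The theory of this construction concerns an exact flow on a continuum of times, whereas an implementation only has finitely many steps of a numerical solver. The function that is actually computed is therefore, in general, only a candidate CBF.

Backup CBFs were developed in \cite{gurriet,chen}, and several works address parts of this gap: \cite{gurriet} tightens sampled constraints in proportion to the sampling period; \cite{rabiee} merges the samples with a soft minimum; \cite{alan} certifies the soft minimum as a CBF when the backup flow is strictly inward at the active constraints; \cite{cohen} studies invariance and the reduction to finitely many constraints under regularity conditions on the boundary; \cite{vanwijk,robust} account for disturbances around a nominal flow. These guarantees are stated in terms of an exactly known backup or nominal flow. On the numerical side, \cite{knoedler} interpolates a discretized rollout with cubic splines to improve the accuracy of a finite-horizon approximation and of its gradient.

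Closest to this paper is the work of Freire and Nicotra. They showed in \cite{using} that dynamic safety margins (DSMs) are CBFs in the state-reference space. The main theorem of \cite{source} states that the trajectory-based margin $\Delta$ of \cite{erg} is a DSM, provided that it is continuously differentiable. Their implementation adds a terminal DSM and samples an infinite family of constraints. Keeping the remaining assumptions of that theorem, we prove the following: (a) for every $\eps>0$, finitely many Euler steps define a scalar $C^1$ DSM $H$ with $\Delta-\eps\le H\le\Delta$, which is a CBF for every class $\cK$ function; (b) a series of such functions is a $C^1$ DSM whose safe set is exactly $\{\Delta\ge0\}$, and it can be evaluated in finitely many steps wherever $\Delta\neq0$; (c) for Hurwitz linearizations and $C^{q+1}$ data, any explicit Runge--Kutta method of order $q$ achieves (a) in $O(\eps^{-1/q})$ steps; and (d) for Hurwitz linearizations and $C^r$ data, $r\ge2$, the optimal deterministic worst-case number of model evaluations has order $\eps^{-1/r}$. The lower bound in (d) holds even for methods that only test admissibility. Smoothness and exact validity therefore cost at most a constant factor in model evaluations.

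\section{Preliminaries}
We study the system
\begin{equation}\label{eq:sys}
\dot{\bx}=f(\bx)+g(\bx)\bu,\quad \bx\in\sX\subset\R^n,\quad \bu\in\sU\subset\R^m.
\end{equation}
Assumptions \ref{a1}--\ref{a3} are those of \cite[Thm.~2]{source}, without its differentiability hypothesis. They hold throughout.

\begin{assumption}\label{a1}
The maps $f$ and $g$ are $C^1$, $\sX$ is compact, and $\sU$ is closed.
\end{assumption}
\begin{assumption}\label{a2}
There are a continuous map $\bar x:\R^l\to\R^n$ and a $C^1$ policy $\pi$ such that, for each $\bv\in\R^l$, the point $\bar x(\bv)$ is an asymptotically stable equilibrium of
\begin{equation}\label{eq:pre}
\dot{\bx}=f_\pi(\bx,\bv)\triangleq f(\bx)+g(\bx)\pi(\bx,\bv).
\end{equation}
\end{assumption}

Write $\bz=(\bx,\bv)$, let $\sD_{\bv}$ be the region of attraction of $\bar x(\bv)$, and define
\begin{align*}
\sX_{\bv}&=\{\bx\in\sX\mid\pi(\bz)\in\sU\}, &\sV&=\{\bv\mid\bar x(\bv)\in\sX_{\bv}\},\\
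\tilde\sX&=\{\bz\mid\bx\in\sX_{\bv},\ \bv\in\sV\}, &\tilde\sD&=\{\bz\mid\bx\in\sD_{\bv}\}.
\end{align*}
\begin{assumption}\label{a3}
The set $\sV$ is compact, $\tilde\sD$ is open and contains $\tilde\sX$, and $\sX_{\bv}=\{\bx\mid c(\bx,\bv)\ge0\}$ for a $C^1$ map $c:\R^{n+l}\to\R^p$.
\end{assumption}

The set $\tilde\sX$ is then compact. We fix a bounded open set $\Omega\supset\tilde\sX$ with $\bar\Omega\subset\tilde\sD$. We write $L_\pi H=(\partial_{\bx}H)f_\pi$, use $\nabla$ for the gradient in $\bz$, and set $s_+=\max\{s,0\}$.

\subsection{Control Barrier Functions}
The barrier functions in this paper refer to the augmented system
\begin{equation}\label{eq:aug}
\dot{\bx}=f(\bx)+g(\bx)\bu,\qquad\dot{\bv}=\bw.
\end{equation}
\begin{definition}
A $C^1$ function $H:\Omega\to\R$ is a \emph{CBF} with rate $\alpha\in\cK$ if, at every point of $\tilde\sC=\{\bz\in\Omega\mid H(\bz)\ge0\}$, some $(\bu,\bw)\in\sU\times\R^l$ satisfies
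\begin{equation}\label{eq:cbf}
\partial_{\bx}H\,\big(f(\bx)+g(\bx)\bu\big)+\partial_{\bv}H\,\bw\ge-\alpha\big(H(\bz)\big).
\end{equation}
\end{definition}

\subsection{Dynamic Safety Margins}
\begin{definition}
A $C^1$ function $H:\Omega\to\R$ is a \emph{DSM} if $\tilde\sC$ is a compact subset of $\tilde\sX$ and $L_\pi H\ge0$ wherever $H=0$. It is a \emph{monotone DSM} if, in addition, $L_\pi H\ge0$ on all of $\Omega$.
\end{definition}

In \cite{source}, DSMs are defined on $\tilde\sD$. To obtain one from $H$, take $\zeta H-(1-\zeta)$, where $\zeta$ is a smooth cutoff with values in $[0,1]$, compactly supported in $\Omega$ and equal to one near $\tilde\sX$. This leaves $\tilde\sC$ unchanged.

\subsection{Trajectory-based Margins}
Let $\Phi(\tau)=\Phi(\tau,\bz)$ be the flow of \eqref{eq:pre} with constant $\bv$, and let $S_{\bx}=\partial_{\bx}\Phi$. Define
\begin{align*}
\delta_i(\tau,\bz)&=c_i\big(\Phi(\tau),\bv\big), & \bar c_i(\bv)&=c_i\big(\bar x(\bv),\bv\big),\\
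\Delta_i(\bz)&=\inf_{\tau\ge0}\delta_i(\tau,\bz), & \Delta(\bz)&=\min_i\Delta_i(\bz).
\end{align*}
Since $\Delta_i\le c_i$ and $\Delta_i\le\bar c_i$, the maximal admissible set $\sO=\{\bz\in\tilde\sD\mid\Delta(\bz)\ge0\}$ is contained in $\tilde\sX$. The semigroup property gives \cite[Lemma~1]{source}
\begin{equation}\label{eq:shift}
S_{\bx}(\tau)f_\pi(\bz)=f_\pi\big(\Phi(\tau),\bv\big),\qquad L_\pi\delta_i=\partial_\tau\delta_i.
\end{equation}

\begin{theorem}[Freire and Nicotra \cite{source}]\label{thm:source}
If $p=1$ and $\Delta$ is $C^1$ on $\tilde\sD$, then $\Delta$ is a DSM.
\end{theorem}

For $p>1$, the same hypothesis is placed on each $\Delta_i$. The next observation shows that it excludes every affine constraint that depends on $\bx$.

\begin{proposition}\label{prop:kink}
If $\partial_{\bx}c_i(\bar x(\bv),\bv)\ne0$, then $\Delta_i$ is not differentiable at $(\bar x(\bv),\bv)$.
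\end{proposition}
\begin{proof}
As functions of $\bx$, both $\bar c_i-\Delta_i$ and $c_i-\Delta_i$ are nonnegative and vanish at $\bar x(\bv)$. Differentiability would give $0=\partial_{\bx}\Delta_i=\partial_{\bx}c_i$ there.
\end{proof}

\section{Sensitivity Analysis of Numerical Predictions}
A numerical trajectory violates \eqref{eq:shift}, and this section bounds the violation. We begin with two uniform estimates for the exact flow.

\begin{lemma}\label{lem:unif}
As $\tau\to\infty$, $\Phi(\tau,\bz)\to\bar x(\bv)$ uniformly on compact subsets of $\tilde\sD$.
\end{lemma}
\begin{proof}
Fix $\bz_0\in\tilde\sD$ and $\theta>0$. By stability, there is a closed ball $B\subset\sD_{\bv_0}$ centered at $\bar x(\bv_0)$ whose trajectories under $\bv_0$ stay within $\theta/2$ of the center. For this fixed reference, attraction is uniform on compact subsets of $\sD_{\bv_0}$. Hence $\Phi(t_1,B\cup\{\bx_0\},\bv_0)\subset\operatorname{int}B$ for some $t_1>0$.

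By continuity, three properties hold for all $\bz$ near $\bz_0$: $\Phi(t_1,B\cup\{\bx\},\bv)\subset B$; trajectories from $B$ under $\bv$ stay within $\theta$ of $\bar x(\bv_0)$ on $[0,t_1]$; and $\|\bar x(\bv)-\bar x(\bv_0)\|\le\theta$. Iterating over intervals of length $t_1$ gives $\|\Phi(\tau,\bz)-\bar x(\bv)\|\le2\theta$ for $\tau\ge t_1$. A finite cover completes the proof.
\end{proof}

Set $\Phi(\infty,\bz)=\bar x(\bv)$. For compact $\mathcal A\subset\tilde\sD$, Lemma \ref{lem:unif} shows that
\[
\mathcal A^+=\{(\Phi(\tau,\bz),\bv)\mid\tau\in[0,\infty],\ \bz\in\mathcal A\}
\]
is a compact, forward invariant subset of $\tilde\sD$. Choose $\varrho>0$ so that the closed $\varrho$-neighborhood $\sN$ of $\bar\Omega^+$ lies in $\tilde\sD$, and put $\sQ=\sN^+$. The next assumption is used only for convergence rates.

\begin{assumption}\label{a4}
The matrix $\partial_{\bx}f_\pi(\bar x(\bv),\bv)$ is Hurwitz for every $\bv\in\sV$.
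\end{assumption}

Whenever it is invoked, we take $\Omega$ and $\varrho$ small enough that the matrix is Hurwitz for every reference occurring in $\sQ$. By the implicit function theorem, $\bar x$ and $\bar c_i$ are $C^1$ near these references.

\begin{lemma}\label{lem:exp}
Under Assumption \ref{a4}, there are $M,\mu>0$ such that $\|S_{\bx}(\tau,\bz)\|\le Me^{-\mu\tau}$ for all $\tau\ge0$ and $\bz\in\sQ$.
\end{lemma}
\begin{proof}
By \cite[Prop.~1]{source}, the Hurwitz condition implies $S_{\bx}(\tau,\bz)\to0$ for each $\bz\in\sQ$. By continuity and compactness, there are $0<t_-\le t_+$ such that each $\bz\in\sQ$ has a time $t\in[t_-,t_+]$ with $\|S_{\bx}(t,\bz)\|\le1/2$. Since $\sQ$ is invariant, the chain rule gives $\|S_{\bx}(\tau,\bz)\|\le2^{1-\tau/t_+}\max_{[0,t_+]\times\sQ}\|S_{\bx}\|$.
\end{proof}

Under Assumption \ref{a4}, the letter $C$, the constants in $O(\cdot)$, and the thresholds for ``small $h$'' depend only on the following data: the dimensions, the numerical method, $\varrho$, $M$, $\mu$, a ball containing the unit neighborhood of $\sQ$, and bounds on $f_\pi$, $c$ and their assumed derivatives on that ball.

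By \eqref{eq:shift} and Lemma \ref{lem:exp}, $\|f_\pi(\Phi(\tau),\bv)\|\le Ce^{-\mu\tau}$ on $\sQ$. Also, $\partial_\tau^j\delta_i$ is the value of $\partial_{\bx}(L_\pi^{j-1}c_i)f_\pi$ along the trajectory. Thus, for $f_\pi,c\in C^r$ and $1\le j\le r$,
\begin{equation}\label{eq:decay}
\|\Phi(\tau)-\bar x(\bv)\|+|\delta_i-\bar c_i|+|\partial_\tau^j\delta_i|\le Ce^{-\mu\tau}.
\end{equation}

The following definition lists what the DSM construction needs from a solver.

\begin{definition}\label{def:pred}
An \emph{$\eps$-prediction} consists of numbers $T,\Lambda>0$, a continuous function $d:[0,T]\to[0,\infty)$, functions $\bar y_i(\bv)$, and finite sums $y_i(\tau,\bz)=\sum_kB_k(\tau)Y_{ik}(\bz)$. The $B_k$ are continuous piecewise polynomials on $[0,T]$, and $Y_{ik}$, $\bar y_i$ are $C^1$ near $\bar\Omega$. For all $i$ and $\bz\in\Omega$, we require
\begin{subequations}\label{eq:P}
\begin{align}
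&|y_i-\delta_i|\le\eps\ \text{ on }[0,T],\qquad|\bar y_i-\bar c_i|\le\eps,\label{eq:P1}\\
&|\delta_i-\bar c_i|\le\eps\ \text{ on }[T,\infty),\label{eq:P2}\\
&|L_\pi y_i-\partial_\tau y_i|\le d,\qquad|\partial_\tau y_i|\le\Lambda,\label{eq:P3}\\
&\textstyle\int_0^Td(\tau)\dd\tau\le\eps,\label{eq:P4}
\end{align}
\end{subequations}
where \eqref{eq:P3} is imposed away from the breakpoints.
\end{definition}

A \emph{model evaluation} returns $f_\pi$, $c$ and their Jacobians at one point. The map $\bar x$ is regarded as known, and arithmetic is exact. Our first prediction needs no additional assumption.

\begin{proposition}\label{prop:euler}
For every $\eps>0$, finitely many explicit Euler steps yield an $\eps$-prediction.
\end{proposition}
\begin{proof}
Lemma \ref{lem:unif} provides $T$ satisfying \eqref{eq:P2}. Let $\bar y_i$ be a polynomial within $\eps$ of $\bar c_i$ on $\bar\Omega$. With $h=T/N$, set $\bx_0=\bx$ and $\bx_{k+1}=\bx_k+hf_\pi(\bx_k,\bv)$. Let $y_i$ interpolate the values $c_i(\bx_k,\bv)$ linearly at the times $kh$.

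All estimates below are uniform in $k$ and $\bz\in\bar\Omega$. The classical Euler bound is $\bx_k-\Phi(kh)=O(h)$. The Jacobians $Z_k=\partial_{\bx}\bx_k$ satisfy
\[
Z_{k+1}=\big(I+h\,\partial_{\bx}f_\pi(\bx_k,\bv)\big)Z_k.
\]
Since $\partial_{\bx}f_\pi$ is uniformly continuous on $\sN$, the matrices $S_{\bx}(kh)$ satisfy this recursion up to $o(h)$. The discrete Gr\"onwall inequality gives $Z_k-S_{\bx}(kh)=o(1)$. The slope of $y_i$ on the $k$th interval is $L_\pi c_i(\bx_k,\bv)+o(1)$. Therefore,
\begin{equation}\label{eq:euler}
(y_i,\partial_{\bx}y_i,\partial_\tau y_i)\to(\delta_i,\partial_{\bx}\delta_i,\partial_\tau\delta_i)
\end{equation}
uniformly as $h\to0$. By \eqref{eq:shift}, conditions \eqref{eq:P} hold for small $h$ with $d=\eps/T$ and $\Lambda=1+\max_i\max_{\sQ}|L_\pi c_i|$.
\end{proof}

Next, let $\Psi(s,\bx,\bv)$ be one step of length $s$ of an explicit Runge--Kutta method of order $q\ge1$. Thus the Taylor expansions of $\Psi$ and $\Phi$ at $s=0$ agree through degree $q$ \cite{hairer}. We use blocks of $q$ equal steps, which lengthen as the trajectory settles:
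\begin{equation}\label{eq:mesh}
\begin{aligned}
h_k&=h\exp\big(\mu\,\tau_{q\lfloor k/q\rfloor}/(2q)\big),\\
\tau_{k+1}&=\tau_k+h_k,\qquad\bx_{k+1}=\Psi(h_k,\bx_k,\bv),
\end{aligned}
\end{equation}
with $\tau_0=0$ and $\bx_0=\bx$. Stop at the first multiple $N$ of $q$ for which $e^{-\mu\tau_N}\le h^q$, and set $T=\tau_N$. On each block, let $y_i$ be the polynomial of degree at most $q$ that takes the values $c_i(\bx_k,\bv)$ at the $q+1$ nodes. Set $\bar y_i=\bar c_i$.

\begin{proposition}\label{prop:rk}
Let Assumption \ref{a4} hold and $f_\pi,c\in C^{q+1}$. For small $h$, scheme \eqref{eq:mesh} takes $N\le C/h$ steps and yields a $Ch^q$-prediction.
\end{proposition}
\begin{proof}
\emph{Mesh.} The stopping rule gives $h_k\le\sqrt h$ for $k<N$, so blocks have length at most one for small $h$. Hence $h_k\ge he^{\mu(\tau-1)/(2q)}$ for $\tau\in[\tau_k,\tau_{k+1}]$, and
\[
N\le h^{-1}\int_0^\infty e^{-\mu(\tau-1)/(2q)}\dd\tau\le C/h.
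\]
With $\omega(\tau)=h^qe^{-\mu\tau/2}$ and $\omega_k=\omega(\tau_k)$, we also have
\begin{equation}\label{eq:omega}
h_k^qe^{-\mu\tau_k}\le\omega_k\le h_k^q.
\end{equation}

\emph{Local error.} Both $(\Psi-\bx)/s$ and $(\Phi-\bx)/s=\int_0^1f_\pi(\Phi(ts),\bv)\dd t$ are $C^{q+1}$ in $(s,\bz)$. Their derivatives in $s$ of order less than $q$ agree at $s=0$. Taylor's theorem gives, on $\sN$ and for small $s$,
\begin{equation}\label{eq:loc1}
\|\Psi-\Phi\|+\|\partial_{\bx}\Psi-\partial_{\bx}\Phi\|\le Cs^{q+1}.
\end{equation}
Both maps fix $\bar x(\bv)$. For references occurring in $\bar\Omega$, it follows that
\begin{equation}\label{eq:loc2}
\|\Psi-\Phi\|\le Cs^{q+1}\|\bx-\bar x(\bv)\|.
\end{equation}
Indeed, use the mean value theorem if $\|\bx-\bar x(\bv)\|\le\varrho$, and \eqref{eq:loc1} directly otherwise. We also note that $\partial_{\bx}^2\Phi(s,\bz)=O(s)$.

\emph{Global error.} Put $e_k=\bx_k-\Phi(\tau_k)$ and $A_k=S_{\bx}(h_k,\Phi(\tau_k),\bv)$, and write $e_{k+1}=A_ke_k+R_k$. As long as $\|e_k\|\le\sqrt h\le\varrho$, inequalities \eqref{eq:decay}, \eqref{eq:omega} and \eqref{eq:loc2} give
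\begin{align}
\|R_k\|&\le Ch_k\|e_k\|^2+Ch_k^{q+1}\big(e^{-\mu\tau_k}+\|e_k\|\big)\nonumber\\
&\le C_0h_k\big(\omega_k+\sqrt h\,\|e_k\|\big).\label{eq:rec}
\end{align}
By Lemma \ref{lem:exp}, $\|A_{k-1}\cdots A_{j+1}\|\le Me^{-\mu(\tau_k-\tau_{j+1})}$. Comparison with $\int_0^{\tau_k}e^{\mu t/2}\dd t$ gives
\[
\sum_{j<k}h_je^{-\mu(\tau_k-\tau_{j+1})}\omega_j\le\frac{2e^\mu}{\mu}\,\omega_k.
\]
Set $C_1=4C_0Me^\mu/\mu$ and take $C_1\sqrt h\le1$. If $\|e_j\|\le C_1\omega_j$ for all $j<k$, then $\|e_j\|\le\sqrt h$ and $\|R_j\|\le2C_0h_j\omega_j$. Summing the recursion yields $\|e_k\|\le C_1\omega_k$. Since $e_0=0$, this bound holds for all $k\le N$. Since $A_k=I+O(h_k)$, we also get $\|e_{k+1}-e_k\|\le Ch_k\omega_k$.

\emph{Sensitivity error.} Put $Z_k=\partial_{\bx}\bx_k$ and $E_k=Z_k-S_{\bx}(\tau_k)$. Then $E_0=0$ and
\[
E_{k+1}=A_kE_k+\big(\partial_{\bx}\Psi(h_k,\bx_k,\bv)-A_k\big)Z_k.
\]
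The matrix in parentheses has norm at most $Ch_k(h_k^q+\|e_k\|)\le Ch_k^{q+1}$, and $\|Z_k\|\le Me^{-\mu\tau_k}+\|E_k\|$. The forcing term thus obeys \eqref{eq:rec} with $E_k$ in place of $e_k$ and a new constant. The same induction gives $\|E_k\|\le C\omega_k$.

\emph{Interpolation.} Fix a block with step $s$, and let $\mathcal I$ denote interpolation at its nodes. The function $\omega$ varies by a bounded factor on the block. By Taylor's theorem, \eqref{eq:decay} and \eqref{eq:omega}, the three functions
\[
\mathcal I\delta_i-\delta_i,\qquad\partial_\tau(\mathcal I\delta_i-\delta_i),\qquad\mathcal I\partial_\tau\delta_i-\partial_\tau\delta_i
\]
are $O(s^q\max|\partial_\tau^{q+1}\delta_i|)=O(\omega)$.

The nodal values of $y_i-\mathcal I\delta_i$ are $\Gamma_ke_k$, where $\Gamma_k=\int_0^1\partial_{\bx}c_i(\Phi(\tau_k)+te_k,\bv)\dd t$. As $\Gamma_{k+1}-\Gamma_k=O(s)$, these values are $O(\omega)$ and their differences are $O(s\omega)$. Hence $y_i-\mathcal I\delta_i$ and its derivative in $\tau$ are $O(\omega)$. Finally, by \eqref{eq:shift}, $L_\pi y_i$ interpolates the values
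\[
\partial_{\bx}c_i(\bx_k,\bv)Z_kf_\pi(\bz)=\partial_\tau\delta_i(\tau_k,\bz)+O(\omega).
\]
Altogether,
\[
|y_i-\delta_i|+|\partial_\tau y_i-\partial_\tau\delta_i|+|L_\pi y_i-\partial_\tau\delta_i|\le C\omega(\tau).
\]
Take $d=C\omega$, whose integral is $O(h^q)$, and $\Lambda=C$. Condition \eqref{eq:P2} follows from \eqref{eq:decay} and $e^{-\mu T}\le h^q$.
\end{proof}

This argument spends one derivative on the sensitivity, because the points at which the model is evaluated move with $\bz$. Evaluating the model on a fixed lattice recovers that derivative.

\begin{proposition}\label{prop:grid}
Let Assumption \ref{a4} hold and $f_\pi,c\in C^r$ with $r\ge2$. For small $h$, there is a $Ch^r$-prediction for which all $Y_{ik}$, $\bar y_i$ and their gradients at any given $\bz\in\Omega$ are computed from at most $C/h$ model evaluations.
\end{proposition}
\begin{proof}
We use a standard partition of unity approximation. Let $\vartheta$ be a smooth, compactly supported function on $\R^{n+l}$ whose integer translates sum to one. For $k\in\mathbb Z^{n+l}$, let $P_k$ denote tensor-product Lagrange interpolation on $h(k+\{0,\dots,r-1\}^{n+l})$. Define
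\[
\hat f(\bz)=\sum_k\vartheta(\bz/h-k)\,(P_kf_\pi)(\bz),
\]
and define $\hat c$ in the same way. Each $P_k$ reproduces polynomials of degree less than $r$. Taylor's theorem and the product rule give, on $\sN$ and for $j=0,1,2$,
\begin{equation}\label{eq:surr}
\|D^j(\hat f-f_\pi)\|+\|D^j(\hat c-c)\|\le Ch^{r-j}.
\end{equation}

Let $\hat\Phi$ be the flow of $\hat f$ and $\hat S=\partial_{\bx}\hat\Phi$. Differentiating $t\mapsto\Phi(\tau-t,\hat\Phi(t),\bv)$ yields the Alekseev--Gr\"obner formula \cite{hairer}
\[
\hat\Phi(\tau)-\Phi(\tau)=\int_0^\tau S_{\bx}\big(\tau-t,\hat{\bz}(t)\big)(\hat f-f_\pi)\big(\hat{\bz}(t)\big)\dd t,
\]
where $\hat{\bz}=(\hat\Phi,\bv)$. While $\hat{\bz}$ remains in $\sN$, Lemma \ref{lem:exp} bounds this by $Ch^r$. For small $h$ the bound is less than $\varrho/2$, so it holds for all $\tau\ge0$.

The coefficient matrices in the variational equations of $\hat S$ and $S_{\bx}$ therefore differ by $O(h)$. By Lemma \ref{lem:exp}, the transition matrix of the latter equation from $t$ to $\tau$ has norm at most $Me^{-\mu(\tau-t)}$. Variation of constants and Gr\"onwall's inequality give $\|\hat S(\tau)\|\le Me^{-\mu\tau/2}$ for small $h$.

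Set $\hat\delta_i=\hat c_i(\hat\Phi,\bv)$. Then $|\hat\delta_i-\delta_i|\le Ch^r$ and $|\partial_\tau\hat\delta_i|\le C$. Applying \eqref{eq:shift} to $\hat f$, we obtain
\begin{align*}
|L_\pi\hat\delta_i-\partial_\tau\hat\delta_i|&=\big|\partial_{\bx}\hat c_i\,\hat S(\tau)\,(f_\pi-\hat f)(\bz)\big|\\
&\le Ch^re^{-\mu\tau/2}.
\end{align*}

Choose $T$ with $e^{-\mu T}=h^r$ and set $\bar y_i=\bar c_i$. Define $y_i$ by the Euler scheme of Proposition \ref{prop:euler}, applied to $(\hat f,\hat c)$ with step $s$. By \eqref{eq:surr}, these data have bounded $C^2$ norms. The errors in the iterates and in \eqref{eq:euler}, relative to $\hat\Phi$ and $\hat\delta_i$, are thus at most $Cse^{CT}$. Choose $s$ so that this is at most $h^{2r}$. Then \eqref{eq:P} holds with $\eps=Ch^r$ and $d(\tau)=Ch^re^{-\mu\tau/2}$.

It remains to count evaluations. The speed of $\hat\Phi$ is $\|\hat S(\tau)\hat f(\bz)\|\le Ce^{-\mu\tau/2}$, so the whole curve has length at most $C$. The Euler iterates lie within distance $h$ of it. The values and Jacobians of $\hat f$ and $\hat c$ at these iterates involve only lattice points within distance $Ch$ of the curve $\hat{\bz}$, and there are at most $C/h$ of them. One more evaluation gives $\bar y_i$ and its gradient.
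\end{proof}

\section{Prediction Based DSM-CBF}
We now turn any $\eps$-prediction into a DSM of the true system. For $\lambda\in\R$, define the tightened violations
\begin{align*}
\sigma_i&=\big(\lambda+7\eps-\bar y_i(\bv)\big)_+,\\
\nu_i(\tau)&=\Big(\lambda+2\eps+\int_0^\tau d(t)\dd t-y_i(\tau,\bz)\Big)_+,
\end{align*}
and consider the scalar equation
\begin{equation}\label{eq:H}
G(\lambda,\bz)\triangleq\sum_{i=1}^p\Big(\sigma_i^3+3\Lambda\int_0^T\nu_i(\tau)^2\dd\tau\Big)=\eps^3.
\end{equation}
Replacing a path constraint by an integral of its violation is the constraint transcription idea of optimal control \cite{teo}. Tightening the steady state to obtain a finite horizon goes back to \cite{gilbert}. In \eqref{eq:H}, the integral of $d$ compensates for the solver's violation of \eqref{eq:shift}, and the steady-state term forces $\nu_i(T)=0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. For any $\eps$-prediction, \eqref{eq:H} has a unique solution $\lambda=H(\bz)$. The function $H$ is a monotone DSM, and $\Delta-8\eps\le H\le\Delta$ on $\Omega$.

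Consequently, for every $\eps\in(0,1]$, there is a monotone DSM with $\Delta-\eps\le H\le\Delta$ whose value and gradient at any point of $\Omega$ are obtained from
\begin{enumerate}
\item finitely many Euler steps;
\item at most $C\eps^{-1/q}$ steps of any given explicit Runge--Kutta method of order $q$, if Assumption \ref{a4} holds and $f_\pi,c\in C^{q+1}$;
\item at most $C\eps^{-1/r}$ model evaluations, if Assumption \ref{a4} holds and $f_\pi,c\in C^r$ with $r\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $G$ is $C^1$, is nondecreasing in $\lambda$, and tends to infinity with $\lambda$. Its derivative
\[
\partial_\lambda G=3\sum_i\Big(\sigma_i^2+2\Lambda\int_0^T\nu_i\dd\tau\Big)
\]
is positive wherever $G>0$. Since $y_i\ge\Delta-\eps$ and $\bar y_i\ge\Delta-\eps$, we have $G(\Delta(\bz)-8\eps,\bz)=0$. Hence $H$ is uniquely defined and $H\ge\Delta-8\eps$. By the implicit function theorem, $H$ is $C^1$ and
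\begin{equation}\label{eq:grad}
\nabla H=\frac{\sum_i\big(\sigma_i^2\nabla\bar y_i+2\Lambda\int_0^T\nu_i\nabla y_i\dd\tau\big)}{\sum_i\big(\sigma_i^2+2\Lambda\int_0^T\nu_i\dd\tau\big)}.
\end{equation}
Here and below, $\sigma_i$ and $\nu_i$ are evaluated at $\lambda=H(\bz)$.

Equation \eqref{eq:H} gives $\sigma_i\le\eps$, and therefore
\begin{equation}\label{eq:ss}
H\le\bar y_i-6\eps\le\bar c_i-5\eps.
\end{equation}
By \eqref{eq:P1} and \eqref{eq:P2}, $y_i(T,\bz)\ge\bar c_i-2\eps$. Together with \eqref{eq:P4} and \eqref{eq:ss}, this shows that $\nu_i(T)=0$. Moreover, $\nu_i$ is Lipschitz in $\tau$, and $\partial_\tau\nu_i=d-\partial_\tau y_i$ almost everywhere on $\{\nu_i>0\}$.

To prove $H\le\Delta$, let $t\in[0,T]$. Then
\[
\nu_i(t)^3=3\int_t^T\nu_i^2\,(\partial_\tau y_i-d)\dd\tau\le3\Lambda\int_0^T\nu_i^2\dd\tau\le\eps^3.
\]
Thus $H\le y_i(t,\bz)-\eps\le\delta_i(t,\bz)$. For $t\ge T$, the bound $H\le\delta_i(t,\bz)$ follows from \eqref{eq:ss} and \eqref{eq:P2}. Hence $H\le\Delta$ and $\tilde\sC\subset\sO\subset\tilde\sX$. As $H$ is continuous on the compact set $\tilde\sX$, the set $\tilde\sC$ is compact.

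To prove monotonicity, use \eqref{eq:P3} and $\nu_i(T)=0$ to get
\[
\int_0^T\nu_iL_\pi y_i\dd\tau\ge\int_0^T\nu_i\,(\partial_\tau y_i-d)\dd\tau=\tfrac12\nu_i(0)^2\ge0.
\]
Since $L_\pi\bar y_i=0$, formula \eqref{eq:grad} yields $L_\pi H\ge0$ on $\Omega$.

The three remaining claims follow by taking an $(\eps/8)$-prediction from Propositions \ref{prop:euler}, \ref{prop:rk} and \ref{prop:grid}, respectively.
\end{proof}

\subsection{Conservatism Considerations}
The safe set of Theorem \ref{thm:main} contains $\{\Delta\ge\eps\}$ but can be smaller than $\sO$. The next result removes this loss. It shows that the safe set of Theorem \ref{thm:source} always belongs to a DSM, whether or not $\Delta$ is differentiable.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{a1}--\ref{a3}, there is a monotone DSM $H^*$ with $\operatorname{sign}H^*=\operatorname{sign}\Delta$ on $\Omega$. In particular, its safe set is $\sO$. Wherever $\Delta(\bz)\ne0$, its value and gradient require finitely many model evaluations. If Assumption \ref{a4} holds and $f_\pi,c\in C^r$ with $r\ge2$, their number can be made at most $C(1+|\Delta(\bz)|^{-1/r})$.
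\end{theorem}
\begin{proof}
For $j\ge0$, take $H_j$ from Theorem \ref{thm:main} with $\Delta-2^{-j}\le H_j\le\Delta$. Let $\chi$ be a nondecreasing $C^1$ function equal to $-1$ on $(-\infty,-2]$, to $0$ on $[-1,0]$, and to $1$ on $[1,\infty)$. Put $\theta_j=\chi(2^jH_j)$. Then $L_\pi\theta_j\ge0$. Also, $\theta_j\ge0$ where $\Delta\ge0$, $\theta_j\le0$ where $\Delta\le0$, and
\begin{equation}\label{eq:sat}
|\Delta|\ge2^{1-j}\implies\theta_j=\operatorname{sign}\Delta,\quad\nabla\theta_j=0.
\end{equation}
By \eqref{eq:grad}, $\nabla H_j$ is an average of gradients that are bounded on $\Omega$. We can thus choose a strictly decreasing sequence $\beta_j\to0$ with $\beta_j\sup_\Omega\|\nabla\theta_j\|\le2^{-j}$. The series
\[
H^*=\sum_{j\ge0}(\beta_j-\beta_{j+1})\,\theta_j
\]
converges uniformly together with its gradient. Hence $H^*$ is $C^1$, satisfies $L_\pi H^*\ge0$, and has the sign of $\Delta$. Its safe set is a closed subset of $\tilde\sX$, so it is a monotone DSM.

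To evaluate it, compute $H_0(\bz),H_1(\bz),\dots$ until $|H_J(\bz)|\ge2^{1-J}$. This occurs at the latest when $3\cdot2^{-J}\le|\Delta(\bz)|$. At that point, $|\Delta(\bz)|\ge2^{-J}$ and $\Delta(\bz)$ has the sign of $H_J(\bz)$. By \eqref{eq:sat}, the remaining terms sum to $\beta_{J+1}\operatorname{sign}H_J(\bz)$ and have zero gradient. Under the additional hypotheses, the total cost is at most $\sum_{j\le J}C2^{j/r}\le C(1+|\Delta(\bz)|^{-1/r})$.
\end{proof}

Where $\Delta=0$, this procedure does not terminate and $\nabla H^*=0$. Under the hypotheses of the next result, filtered trajectories that start in $\{\Delta>0\}$ never reach such points.

\subsection{Feasibility of the Single-Constraint Safety Filter}
Given nominal policies $\kappa(\bx)$ and $\rho(\bv)$ and a weight $\eta>0$, we use the cost of \cite{source} with one barrier constraint:
\begin{equation}\label{eq:filter}
\min_{(\bu,\bw)\in\sU\times\R^l}\|\bu-\kappa(\bx)\|^2+\eta\|\bw-\rho(\bv)\|^2\quad\text{s.t. \eqref{eq:cbf}}.
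\end{equation}
In \cite[Cor.~1]{source}, feasibility is established for some $\alpha\in\cK$. Here the designer may choose $\alpha$ freely.

\begin{corollary}
Let $H$ be given by Theorem \ref{thm:main} or \ref{thm:exact}. For every $\alpha\in\cK$, problem \eqref{eq:filter} is feasible on $\tilde\sC$, so $H$ is a CBF with rate $\alpha$.

Suppose also that $\sU$ is convex, $\kappa$ and $\rho$ are continuous, and $\alpha(s)=\gamma s$ with $\gamma>0$. Then the minimizer is continuous on $\{H>0\}$. Every maximal closed-loop solution of \eqref{eq:aug} that starts in this set exists and stays in it for all $t\ge0$, and thus satisfies the state and input constraints.
\end{corollary}
\begin{proof}
On $\tilde\sC\subset\tilde\sX$, we have $\pi(\bz)\in\sU$. At $(\pi(\bz),0)$, the left side of \eqref{eq:cbf} is $L_\pi H\ge0$. This input is therefore feasible, and it satisfies \eqref{eq:cbf} strictly when $H>0$.

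Under the additional hypotheses, the minimizer is unique. It is locally bounded, by comparison with $(\pi(\bz),0)$. Let $\bz_k\to\bz$ with $H(\bz)>0$. Any cluster point of the minimizers at $\bz_k$ is feasible at $\bz$. Any feasible input at $\bz$ is a limit of convex combinations with $(\pi(\bz),0)$ that satisfy \eqref{eq:cbf} strictly, and each of these is feasible at $\bz_k$ for large $k$. The cluster point is thus optimal, which proves continuity.

Solutions exist by Peano's theorem and satisfy $H(\bz(t))\ge e^{-\gamma t}H(\bz(0))$. On bounded time intervals they stay in a compact subset of $\{H>0\}$, so they are complete.
\end{proof}

Algorithm \ref{alg} lists the online steps of the Runge--Kutta version.

\begin{algorithm}[ht]
\caption{Prediction Based Safety Filter}\label{alg}
\begin{algorithmic}[1]
\Require $f,g,\pi,\bar x,c,\kappa,\rho,\alpha,\eta$, and $h,\mu,d,\Lambda,\eps$ as in Proposition \ref{prop:rk}
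\Function{SafetyFilter}{$\bx,\bv$}
\State compute $\bx_k$ and $\partial_{\bz}\bx_k$ from \eqref{eq:mesh}
\State interpolate $c_i(\bx_k,\bv)$ and its gradient in $\bz$
\State solve \eqref{eq:H} for $H$ and evaluate \eqref{eq:grad}
\State \textbf{return} the minimizer $(\bu,\bw)$ of \eqref{eq:filter}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{remark}
Solving \eqref{eq:H} requires no further model evaluations, and $G$ is convex in $\lambda$. The exponential bounds $d$ above are convex, so they can be replaced by their piecewise linear interpolants on the mesh, at the price of a constant factor in \eqref{eq:P4}. The integrals in \eqref{eq:H} and \eqref{eq:grad} are then integrals of polynomials between breakpoints and real roots.
\end{remark}

\begin{remark}
The parameters $T$, $h$, $d$ and $\Lambda$ are selected offline from bounds on the model, and the constants above are not optimized. The third bound of Theorem \ref{thm:main} counts model evaluations only. Its construction takes many more steps on the interpolated model, and its constant grows at least exponentially with $n+l$. The Runge--Kutta version uses no lattice.
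\end{remark}

\section{Double Integrator with Nonlinear Damping}
This section shows that the exponent $1/r$ cannot be improved and compares the construction with sampled constraints. Consider
\begin{equation}\label{eq:ex}
\dot x_1=x_2,\qquad\dot x_2=\psi(x_1)x_2+u,
\end{equation}
with $\pi(\bx,v)=-2(x_1-v)-3x_2$ and $\bar x(v)=(v,0)$. The six components of $c$ are $1\pm x_1$, $10\pm x_2$ and $20\pm\pi$. By Proposition \ref{prop:kink}, Theorem \ref{thm:source} applies to none of them.

Fix $r\ge2$, and let $\mathcal F_r$ be the set of smooth functions $\psi$ whose derivatives of orders $0,\dots,r$ are bounded by a small constant $\psi_0>0$. Let $A$ be the closed-loop matrix for $\psi=0$, and let $A^\top P+PA=-I$. For small $\psi_0$, the function $(\bx-\bar x)^\top P(\bx-\bar x)$ is a global Lyapunov function for the whole family. With a common $\Omega$ and $\varrho=1$, the sets $\sQ$ therefore lie in a common ball. On that ball, $\partial_{\bx}f_\pi=A+O(\psi_0)$, so the flow contracts in the $P$-norm after $\psi_0$ is reduced if necessary.

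Thus Assumptions \ref{a1}--\ref{a4} hold with common constants. By Theorem \ref{thm:main}, a single algorithm with $C\eps^{-1/r}$ model evaluations produces, for every $\psi\in\mathcal F_r$, a monotone DSM satisfying
\begin{equation}\label{eq:sandwich}
\{\Delta\ge\eps\}\subset\{H\ge0\}\subset\{\Delta\ge0\}.
\end{equation}

For $\psi=0$ and $v=0$, the coordinates $a=2x_1+x_2$ and $b=x_1+x_2$ obey $\dot a=-a$ and $\dot b=-2b$. Hence $x_1(\tau)=ae^{-\tau}-be^{-2\tau}$. If $0<a\le2b$, the peak value of $x_1$ is $W=a^2/(4b)$, so $\Delta\le1-W$. For $0<\eps\le1/10$,
\begin{equation}\label{eq:arc}
3\le a\le4,\quad W=1-\eps\quad\implies\quad\Delta=\eps.
\end{equation}
Indeed, these trajectories have $b<9/2$, $x_1\ge\min\{0,a-b\}\ge-1/2$, $|x_2|\le2b\le9$ and $|\pi|\le4b\le18$. The other five constraints therefore have margin at least $1/2$.

The following proof adapts the bump function argument of information-based complexity \cite{traub}.

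\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/10$. Suppose that a deterministic algorithm computes $H(\bz)$ from at most $N\ge1$ adaptively chosen model evaluations, and that \eqref{eq:sandwich} holds for every $\psi\in\mathcal F_r$. Then $N\ge c_r\eps^{-1/r}$, where $c_r>0$ depends only on $r$ and $\psi_0$. This remains true if evaluations return derivatives of all orders.
\end{theorem}
\begin{proof}
Run the algorithm for $\psi=0$ at $\bx=(0,4-4\eps)$ and $v=0$. By \eqref{eq:arc}, it returns $H\ge0$. Divide $[0,1/2]$ into $2N$ intervals of length $\ell=1/(4N)$. Select $N$ of them whose interiors contain the $x_1$-coordinate of no evaluation point, and call their left endpoints $t_j$. Fix a nonzero $\varphi\in\mathcal F_r$ that is nonnegative and compactly supported in $(0,1)$, and set
\[
\psi(x_1)=\ell^r\sum_{j=1}^N\varphi\big((x_1-t_j)/\ell\big).
\]
Then $\psi\in\mathcal F_r$ and $\int\psi=\frac14(4N)^{-r}\int\varphi$. The algorithm receives the same data for this $\psi$, so it again returns $H\ge0$. By \eqref{eq:sandwich}, the perturbed trajectory satisfies $x_1\le1$.

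On $0\le x_1\le1/2$, write the unperturbed and perturbed velocities as functions $\xi_0$ and $\xi_1$ of $x_1$. We have $\xi_0>0$ there and $\xi_1(0)=\xi_0(0)$. While $\xi_1>0$,
\[
(\xi_1-\xi_0)'=\frac{2x_1}{\xi_0\xi_1}(\xi_1-\xi_0)+\psi.
\]
Hence $\xi_1\ge\xi_0$ on the whole interval, and $\xi_1(1/2)-\xi_0(1/2)\ge\int\psi$.

On the line $x_1=1/2$, we have $W=(b+1/2)^2/(4b)$. This function increases for $b\ge1/2$, equals $9/16<1-\eps$ at $b=1$, and has slope at least $3/16$ for $b\ge1$. The unperturbed trajectory thus crosses the line with $b>1$. Since $\psi$ vanishes for $x_1\ge1/2$, the perturbed peak is at least $1-\eps+\frac3{16}\int\psi$. It follows that $\int\psi\le16\eps/3$, which gives the claim.
\end{proof}

For comparison, the implementations in \cite{source,chen} impose the constraints at finitely many fixed times. For $\psi=0$, each such constraint is affine in the state, with or without a constant tightening. An elementary computation shows that this approach is limited to first order, even with the exact flow. Let $\mathcal R$ be the rectangle $v=0$, $3\le a\le4$, $2\le b\le9/2$.

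\begin{proposition}\label{prop:poly}
Let $\psi=0$ and $0<\eps\le1/10$. Let $\tilde\sC$ be forward invariant under \eqref{eq:pre}, with $\{\Delta\ge\eps\}\subset\tilde\sC\subset\tilde\sX$. If $\tilde\sC$ is described within $\mathcal R$ by $N$ nonstrict affine inequalities, then $N\ge1/(24\eps)$.
\end{proposition}
\begin{proof}
Invariance gives $\tilde\sC\subset\sO$. For $a\in[3,4]$, let $b_*(a)$ be the least $b$ with $(a,b)\in\tilde\sC\cap\mathcal R$. By \eqref{eq:arc} and $\Delta\le1-W$, it exists and $1/4\le b_*/a^2\le1/(4-4\eps)$. In particular, $b_*>2$, so $b_*$ is the maximum of at most $N$ affine functions.

The flow decreases $a$ and preserves $b/a^2$. By invariance, $b_*/a^2$ is nondecreasing, that is, $F=ab_*'-2b_*\ge0$. On each affine piece, $F'=-b_*'\le-2b_*/a\le-3/2$. A piece of length $\ell_j$ therefore has $\int F\ge\frac34\ell_j^2$. Since $(b_*/a^2)'=F/a^3\ge F/64$ and $\sum_j\ell_j=1$,
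\[
\frac{\eps}{4(1-\eps)}\ge\frac3{256}\sum_j\ell_j^2\ge\frac3{256N}.
\]
The claim follows from $1-\eps\ge9/10$.
\end{proof}

On this system, sampled constraints need order $\eps^{-1}$ samples to define such a set, provided that any terminal constraint is inactive on $\mathcal R$. Algorithm \ref{alg} with the classical fourth-order method needs $O(\eps^{-1/4})$ steps and one barrier constraint.

\section{Conclusion}
This paper showed that, under the remaining assumptions of \cite{source}, a trajectory-based CBF needs neither a differentiable margin, nor an exact flow, nor a terminal set. Finitely many solver steps give a valid $C^1$ barrier function with arbitrarily small conservatism, and a series of them recovers the maximal admissible set. For Hurwitz linearizations and $C^r$ data with $r\ge2$, the number of model evaluations has the optimal deterministic order. Sharp computable values of the offline constants, floating-point error, and numerical experiments are left for future work.

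\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.
\bibitem{gurriet} T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, vol. 8, 2020.
\bibitem{chen} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' arXiv:2104.11332, 2021.
\bibitem{rabiee} P. Rabiee and J. B. Hoagg, ``Soft-minimum and soft-maximum barrier functions for safety with actuation constraints,'' arXiv:2305.10620, 2023.
\bibitem{alan} A. Alan and B. De Schutter, ``Uniform feasibility for smoothed backup control barrier functions,'' arXiv:2511.13499, 2025.
\bibitem{cohen} M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.
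\bibitem{vanwijk} D. E. J. van Wijk, S. Coogan, T. G. Molnar, M. Majji, and K. L. Hobbs, ``Disturbance-robust backup control barrier functions: Safety under uncertain dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 8, 2024.
\bibitem{robust} V. Freire, S. Jafarpour, and M. M. Nicotra, ``Robust dynamic safety margins are robust control barrier functions,'' arXiv:2610.37900, 2026.
\bibitem{knoedler} L. Knoedler, O. So, J. Yin, M. Black, Z. Serlin, P. Tsiotras, J. Alonso-Mora, and C. Fan, ``Safety on the fly: Constructing robust safety filters via policy control barrier functions at runtime,'' arXiv:2410.11157, 2024.
\bibitem{using} V. Freire and M. M. Nicotra, ``Using dynamic safety margins as control barrier functions,'' arXiv:2404.01445, 2024.
\bibitem{source} V. Freire and M. M. Nicotra, ``Designing control barrier functions using a dynamic backup policy,'' arXiv:2510.09810, 2025.
\bibitem{erg} M. M. Nicotra and E. Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol. 38, no. 4, 2018.
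\bibitem{hairer} E. Hairer, S. P. N{\o}rsett, and G. Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed. Springer, 1993.
\bibitem{teo} K. L. Teo and L. S. Jennings, ``Nonlinear optimal control problems with continuous state inequality constraints,'' \emph{J. Optim. Theory Appl.}, vol. 63, 1989.
\bibitem{gilbert} E. G. Gilbert and K. T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 9, 1991.
\bibitem{traub} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.
\end{thebibliography}

\end{document}
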